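# A short proof of the integer multiflow theorem for (2,r)-metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected graph with a set $T$ of terminals and nonnegative integer edge capacities that are *inner Eulerian*, i.e., have an even sum at each node outside $T$. Identify $T$ with the node set of the complete bipartite graph $K_{2,r}$, and weight each unit of flow by the distance in $K_{2,r}$ between its ends. Karzanov and Manoussakis proved that the resulting maximum multiflow problem has an integer optimal solution, whose value is the minimum capacity of a $(2,r)$-metric.

We give a short proof of this theorem by linear programming duality, one rounding step and a parity count. It uses no splitting-off and no earlier multiflow theorem. It also finds an integer optimal solution in strongly polynomial time, by solving $2(r+1)$ linear programs.

*Key words:* multicommodity flow, metric, inner Eulerian network, integral polytope.

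## 1. Introduction

Throughout, $G=(V,E)$ is an undirected graph, $c:E\to\mathbb Z_+$ is a *capacity* function, and $T\subseteq V$ is a set of at least two *terminals*. The other nodes are called *inner*. A minimum cut distributes the nodes between two terminals as cheaply as possible, and its optimality is certified by an integer flow. We are concerned with an analogue of this fact for more terminals.

We first fix some notation. A *metric* on a set is a nonnegative symmetric function on its pairs that vanishes on the diagonal and obeys the triangle inequality; distinct points may be at distance zero. The distance function of a connected graph $\Gamma$ is denoted by $d^\Gamma$. We write $c\cdot m$ for $\sum_{e\in E}c(e)m(e)$, $m(F)$ for the sum of $m$ over an edge set or path $F$, and $\delta(v)$ for the set of edges at a node $v$. We call $c$ *inner Eulerian* if $c(\delta(v))$ is even for every inner node $v$.

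Let $\mu$ be a metric on $T$. Every map $\gamma:V\to T$ that fixes the terminals defines a metric $m(uv)=\mu(\gamma(u)\gamma(v))$ on $V$, called a *0-extension* of $\mu$. The 0-extensions of $d^{K_{2,r}}$ are the *$(2,r)$-metrics*. The minimum cut problem and its relaxation generalize as follows.

(1.1) Minimize $c\cdot m$ over the 0-extensions $m$ of $\mu$.

(1.2) Minimize $c\cdot m$ over all metrics $m$ on $V$ that agree with $\mu$ on $T$.

Denote the two minima by $\tau$ and $\tau^*$.

A *$T$-path* is a simple path whose ends are distinct terminals. A *multiflow* $f$ assigns a number $f_P\ge0$ to each $T$-path $P$. Its load on an edge $e$ is $f^e=\sum_{P\ni e}f_P$. Its *$\mu$-value* is $\langle\mu,f\rangle=\sum_P\mu(s_Pt_P)f_P$, where $s_P,t_P$ are the ends of $P$.

(1.3) Maximize $\langle\mu,f\rangle$ over the *$c$-admissible* multiflows, i.e., those with $f^e\le c(e)$ for all $e\in E$.

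Denote this maximum by $\nu^*$, and the maximum over integer multiflows by $\nu$. For $f$ as in (1.3) and $m$ as in (1.2) we have $\langle\mu,f\rangle\le\sum_P f_P\,m(P)\le c\cdot m$. Hence

$$\nu\le\nu^*\le\tau^*\le\tau. \tag{1.4}$$

Our purpose is a new proof of the following theorem of Karzanov and Manoussakis.

**Theorem 1.1** [11]. *If $\mu=d^{K_{2,r}}$ and $c$ is inner Eulerian, then $\nu=\nu^*=\tau^*=\tau$.*

The proof in [11] starts from Karzanov's earlier theorem [9] that $\tau=\tau^*$, and looks for a pair of edges that can be split off without changing $\tau$. This takes a classification of the obstructing metrics, a double induction involving the number of optimal metrics, a half-integer solution obtained by doubling $c$, and an exchange of paths. Later Karzanov [10] gave a combinatorial polynomial algorithm for the metric and multiflow problems. Hirai [5] developed the splitting-off method much further, obtaining integer or half-integer optimal multiflows for a large class of weights. (A recent proof by Li and Liu of a related half-integrality conjecture of Karzanov is reported in [12]. We have not seen that proof and cannot compare the methods.)

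Our starting point is that $d^{K_{2,r}}$ is the maximum of a star metric and a line metric. For $a:T\to\mathbb Z_+$, $h:T\to\mathbb Z$ and distinct $s,t\in T$, put

$$\sigma_a(st)=a(s)+a(t),\qquad \mu_{a,h}(st)=\max\{\sigma_a(st),\ |h(s)-h(t)|\}.$$

*Example 1.* Let $K_{2,r}$ have parts $\{s_1,s_2\}$ and $\{t_1,\dots,t_r\}$. Then $d^{K_{2,r}}=\mu_{a,h}$, where $(a,h)$ equals $(0,0)$ at $s_1$, $(0,2)$ at $s_2$, and $(1,1)$ at each $t_i$.

*Example 2.* Given $a$ and a terminal $t$, let $a'$ and $h'$ agree with $a$ outside $t$, and put $a'(t)=0$ and $h'(t)=-a(t)$. Then $\sigma_a=\mu_{a',h'}$.

Example 2 makes the following statement suitable for induction on the support of $a$.

**Theorem 1.2.** *If $\mu=\mu_{a,h}$ for some $a:T\to\mathbb Z_+$ and $h:T\to\mathbb Z$, and $c$ is inner Eulerian, then $\nu=\nu^*$.*

For $a\equiv1$ and $h\equiv0$ this is the integrality theorem of Lovász [13] and Cherkassky [2], which is thus proved along the way. Theorem 1.2 may well be deducible from the general results of [5]; our contribution is the proof.

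The idea is to merge all paths whose weight is given by the line metric into one ordinary flow $g$. We show that a suitably scaled optimum remains an integer when any integer linear function of $g$ is added to the objective. It follows that $g$ can be chosen integer. Removing $g$ leaves an inner Eulerian problem for $\sigma_a$, and induction applies.

The individual tools are known. Placing nodes on a star to describe a dual solution is standard for multiflows (see, e.g., [6]), and Hirai [7] uses potentials consisting of a point of a tree and a number. Our change of coordinates is a dual form of the sum-and-difference substitution for two-commodity flows [14]. For rounding with a common random threshold see, e.g., [1]. The passage from integer optimal values to integer vertices is due to Hoffman [8] and to Edmonds and Giles [3]. We prove what we need of these, assuming only basic linear programming and the decomposition of an ordinary flow into paths and circuits [4].

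Section 2 proves both theorems. Section 3 derives a strongly polynomial algorithm in the setting of Theorem 1.1. Section 4 discusses the scope of the method.

## 2. Proof of the theorems

Let $\mu=\mu_{a,h}$. Give each edge a reference direction, writing $e=uv$ when $e$ is directed from $u$ to $v$; paths may still traverse it either way. For $g:E\to\mathbb R$, let $\mathrm{ex}_g(v)$ be the sum of $g$ over the edges entering $v$ minus its sum over the edges leaving $v$. Call $g$ a *flow* if $\mathrm{ex}_g(v)=0$ at all inner nodes.

A *pair* $(g,f)$ consists of a flow $g$ and a multiflow $f$ with $|g(e)|+f^e\le c(e)$ for all $e\in E$. The pairs form a rational polytope, which does not depend on $a$ or $h$. The *value* of a pair is

$$\varphi(g,f)=\sum_{t\in T}h(t)\,\mathrm{ex}_g(t)+\langle\sigma_a,f\rangle .$$

Let $\varphi^*$ be the maximum value, and call the pairs attaining it *optimal*. Then

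$$\nu^*\le\varphi^*. \tag{2.1}$$

Indeed, given a $c$-admissible multiflow, take the paths whose ends $s,t$ satisfy $\mu(st)=|h(s)-h(t)|$. Direct each towards an end with the larger $h$, and add them, with their coefficients, into a flow $g$. Let $f$ consist of the other paths. Then $(g,f)$ is a pair whose value is the $\mu$-value of the given multiflow.

For $w:E\to\mathbb Z$, consider the perturbed optimum

$$M(a,h,w)=\max\{\varphi(g,f)+2w\cdot g:\ (g,f)\text{ is a pair}\}.$$

To describe its dual, define a *potential* to be a triple of maps $\kappa:V\to T$ and $p,\pi:V\to\mathbb R$ such that

$$0\le p(v)\le a(\kappa(v))\ \ (v\in V),\qquad \kappa(t)=t,\ \ p(t)=a(t),\ \ \pi(t)=h(t)\ \ (t\in T). \tag{2.2}$$

Take one half-line for each terminal and glue them at their origins. Place $v$ on the half-line $\kappa(v)$, at distance $p(v)$ from the origin. This induces the metric

$$\rho(uv)=\begin{cases}|p(u)-p(v)|&\text{if }\kappa(u)=\kappa(v),\\ p(u)+p(v)&\text{otherwise,}\end{cases}$$

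which agrees with $\sigma_a$ on $T$. The *cost* of the potential is $c\cdot\ell$, where

$$\ell(e)=\max\{\rho(uv),\ |\pi(v)-\pi(u)+2w(e)|\}\qquad\text{for }e=uv\in E. \tag{2.3}$$

**Claim 1.** *$M(a,h,w)$ is the minimum cost of a potential.*

*Proof.* Write $g=g^+-g^-$ with $g^\pm\ge0$. Assign dual variables $l(e)$ to the constraints $g^+(e)+g^-(e)+f^e\le c(e)$, and $\pi(v)$ to the constraints $-\mathrm{ex}_g(v)=0$ at inner nodes. Put $\pi=h$ on $T$. By linear programming duality, $M(a,h,w)$ is the minimum of $c\cdot l$ subject to

$$\begin{aligned} l(e)&\ge|\pi(v)-\pi(u)+2w(e)| &&\text{for each edge } e=uv,\\ l(P)&\ge a(s_P)+a(t_P) &&\text{for each $T$-path } P.\end{aligned} \tag{2.4}$$

Every potential gives a solution $(\ell,\pi)$ of (2.4), by the triangle inequality for $\rho$.

Conversely, let $(l,\pi)$ satisfy (2.4). It suffices to find $\kappa$ and $p$ as in (2.2) with $\rho\le l$ on $E$, for then $\ell\le l$. Let $d$ be the shortest-path distance for the lengths $l$ (infinite between components). Since $d(st)\ge a(s)+a(t)$ for distinct terminals, the balls $B_t=\{v:d(tv)<a(t)\}$ are disjoint, and $B_t$ contains no terminal other than $t$. For $v\in B_t$ put $\kappa(v)=t$ and $p(v)=a(t)-d(tv)$. For $v$ in no ball put $p(v)=0$ and choose $\kappa(v)$ arbitrarily, with $\kappa(v)=v$ if $v\in T$. Then (2.2) holds.

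Let $e=uv$. If $u\in B_s$ and $v\in B_t$ with $s\ne t$, then

$$l(e)\ge d(st)-d(su)-d(tv)\ge p(u)+p(v)=\rho(uv).$$

Otherwise there is a terminal $t$ such that neither $u$ nor $v$ lies in a ball other than $B_t$. Then $p$ equals $\max\{0,a(t)-d(t\,\cdot)\}$ at both nodes, and $\rho(uv)=|p(u)-p(v)|\le l(e)$. •

Now pass to the coordinates $x=(\pi+p)/2$ and $y=(\pi-p)/2$. The identity $\max\{|\alpha|,|\beta|\}=\frac12|\alpha+\beta|+\frac12|\alpha-\beta|$ turns (2.3) into

$$\ell(e)=\begin{cases}|x(v)-x(u)+w(e)|+|y(v)-y(u)+w(e)|&\text{if }\kappa(u)=\kappa(v),\\ |x(v)-y(u)+w(e)|+|y(v)-x(u)+w(e)|&\text{otherwise.}\end{cases} \tag{2.5}$$

**Claim 2.** *If $a(t)\equiv h(t)\pmod 2$ for all $t\in T$, then some minimum-cost potential has integer $x$ and $y$.*

*Proof.* Take a minimum-cost potential and choose $\theta$ uniformly in $[0,1)$. Keep $\kappa$, and replace every value $\alpha$ of $x$ and of $y$ by $\bar\alpha=\lfloor\alpha+\theta\rfloor$. This rounding is monotone, fixes integers, and commutes with adding an integer. So it preserves the inequalities $y(v)\le x(v)\le y(v)+a(\kappa(v))$ and the values at the terminals, which are integers by hypothesis. The result is again a potential.

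The mean of $\bar\alpha$ is $\alpha$. For an integer $k$, the number $\bar\alpha-\bar\beta+k$ never has sign opposite to that of $\alpha-\beta+k$, and it vanishes when the latter does. Hence the mean of $|\bar\alpha-\bar\beta+k|$ is $|\alpha-\beta+k|$. By (2.5) the mean cost equals the original cost, so some $\theta$ gives a minimum-cost potential. •

**Claim 3.** *Let $Q$ be the polytope of flows $g$ that occur in optimal pairs. If $c$ is inner Eulerian, then every vertex of $Q$ is integer.*

*Proof.* Let $w:E\to\mathbb Z$ and let $N$ be a positive integer. Apply Claims 1 and 2 to $(2Na,2Nh,w)$. For the resulting potential, (2.5) gives $\ell(uv)\equiv\pi(u)+\pi(v)\pmod 2$, because $\pi=x+y$. Therefore

$$M(2Na,2Nh,w)=c\cdot\ell\equiv\sum_{v\in V}\pi(v)\,c(\delta(v))\equiv0\pmod 2,$$

since $\pi(v)$ is even at terminals and $c(\delta(v))$ is even at inner nodes. Dividing by 2, we see that the maximum of $N\varphi(g,f)+w\cdot g$ over all pairs is an integer.

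The polytope of pairs has finitely many vertices, so for large $N$ this maximum is $N\varphi^*+\max_{g\in Q}w\cdot g$. Choosing such an $N$ with $N\varphi^*$ integer, we conclude that $\max_{g\in Q}w\cdot g$ is an integer for every integer $w$.

Now let $g$ be a vertex of $Q$, and let $\chi_e$ be the unit vector of an edge $e$. Choose an integer $w$ for which $g$ is the unique maximizer on $Q$. For a large integer $k$, $g$ is a maximizer for both $kw$ and $kw+\chi_e$. So $g(e)$ is a difference of two integers. •

*Proof of Theorem 1.2.* We show that $\nu\ge\varphi^*$; by (1.4) and (2.1) this gives $\nu=\nu^*=\varphi^*$. We use induction on the number of terminals with $a(t)>0$, for all $h$ and all inner Eulerian $c$ at once.

By Claim 3 there is an optimal pair $(g,f)$ with $g$ integer. The capacity function $c'=c-|g|$ is inner Eulerian, because $\sum_{e\in\delta(v)}|g(e)|\equiv\mathrm{ex}_g(v)=0\pmod2$ at each inner node $v$.

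There is an integer $c'$-admissible multiflow $f'$ with $\langle\sigma_a,f'\rangle\ge\langle\sigma_a,f\rangle$. If $a=0$, take $f'=0$. Otherwise Example 2 gives $\sigma_a=\mu_{a',h'}$ with $a'$ of smaller support, and the induction hypothesis supplies $f'$.

Decompose $g$ into paths and circuits that have positive integer coefficients and follow the direction in which $g$ flows. Each path runs from a node of negative excess to a node of positive excess, so it is a $T$-path. These paths form an integer multiflow $f''$ with loads at most $|g|$. A unit sent from $s$ to $t$ contributes $h(t)-h(s)\le\mu(st)$ to the first term of $\varphi$. Thus $f'+f''$ is an integer $c$-admissible multiflow and, as $\mu\ge\sigma_a$,

$$\langle\mu,f'+f''\rangle\ \ge\ \langle\sigma_a,f\rangle+\sum_{t\in T}h(t)\,\mathrm{ex}_g(t)=\varphi^*.\qquad\bullet\bullet$$

*Proof of Theorem 1.1.* Take $a,h$ from Example 1. We have just shown that $\nu=\varphi^*$, so by (1.4) it remains to prove $\tau\le\varphi^*$.

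Claims 1 and 2 with $w=0$ give a potential of cost $\varphi^*$ with integer $x\ge y$. Replace each value of $x$ and $y$ by the nearer of 0 and 1. No term of (2.5) increases. Put $\gamma(v)=s_1$, $s_2$ or $\kappa(v)$ according as $(x(v),y(v))$ is now $(0,0)$, $(1,1)$ or $(1,0)$. In the last case $p(v)$ was positive, so $\kappa(v)$ is one of the $t_i$ by (2.2). The map $\gamma$ fixes the terminals, and the right side of (2.5) is now exactly $\mu(\gamma(u)\gamma(v))$. So $\gamma$ defines a $(2,r)$-metric $m$ with $c\cdot m\le\varphi^*$. ••

## 3. Algorithm

Let $\mu=d^{K_{2,r}}$ and let $c$ be inner Eulerian. Karzanov and Manoussakis [11] also showed that an integer optimal multiflow can be found in strongly polynomial time. We recover this by unwinding the induction of Section 2.

Start with $a,h$ from Example 1. An *iteration* has three steps.

(i) Find a vertex $g$ of the polytope $Q$ for the current $c,a,h$.

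(ii) Decompose $g$ into at most $|E|$ paths and circuits with integer coefficients, and add the paths to the output.

(iii) If $a=0$, stop. Otherwise choose $t$ with $a(t)>0$, take $a',h'$ from Example 2, and replace $(c,a,h)$ by $(c-|g|,a',h')$.

There are $r+1$ iterations. By the proof of Theorem 1.2, the output is an integer optimal multiflow.

For step (i) we use the theorem of Tardos [15]: a rational linear program can be solved in a number of arithmetic operations polynomial in the size of its constraint matrix alone, on numbers of size polynomial in that of the whole input.

Write $g=g^+-g^-$. Represent $f$ by one ordinary $s$–$t$ flow for every two terminals $s,t$, with a nonnegative variable for each direction of each edge and one for its value. By flow decomposition, this does not change the attainable combinations of $g$ and $\varphi$. The constraint matrix now has polynomial size and entries $0,\pm1$. A first linear program computes $\varphi^*$.

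Next add the equation $\varphi=\varphi^*$, whose coefficients are integers of absolute value at most 2 in every iteration. Number the edges $e_0,e_1,\dots$, and maximize $w\cdot g$ for

$$w(e_j)=C^{\,j},\qquad C=1+2\max_{e\in E}c(e).$$

By Claim 3 the vertices of $Q$ are integer, and any two of them differ by at most $C-1$ in each coordinate. So $w\cdot g$ takes distinct values on them, and its maximizer on $Q$ is unique and is a vertex. The algorithm thus solves $2(r+1)$ linear programs and is strongly polynomial.

*Remark.* The algorithm in [11] solves $O(|V|^3)$ linear programs. Ours can have more variables than those, so we make no claim about the relative running times.

## 4. Generalizations and open problems

For any $c:E\to\mathbb Z_+$ the function $2c$ is inner Eulerian. Hence (1.3) has a half-integer optimal solution for every $\mu_{a,h}$. In the same way we recover Karzanov's equality $\tau=\tau^*$ for $d^{K_{2,r}}$ without a parity assumption.

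Deleting $s_1$ from $K_{2,r}$ leaves a star. Theorem 1.2 covers other one-point extensions of a star as well.

**Statement 4.1.** *Let $\mu$ be an integer metric on $T$, let $s\in T$, and let $b:T-\{s\}\to\mathbb Z_+$. Suppose that $\mu(uv)=b(u)+b(v)$ for all distinct $u,v\in T-\{s\}$, and that $\mu(su)\ge b(u)$ for all $u\in T-\{s\}$. If $c$ is inner Eulerian, then $\nu=\nu^*$.*

*Proof.* Extend $b$ to $a$ by $a(s)=0$, and put $h(u)=\mu(su)$ for $u\in T$. By the hypotheses and the triangle inequality, $\mu=\mu_{a,h}$. •

The line metric in Theorem 1.2 cannot be replaced by a second star metric. Indeed, $d^{K_{3,3}}=\max\{\sigma_a,\sigma_b\}$, where $a$ and $b$ are the indicator functions of the two parts. Join one inner node to each of the six terminals by an edge of capacity 1. Sending half a unit between every two terminals of the same part gives the value 6. An integer multiflow has at most three paths, with at most one inside each part, so its value is at most 5.

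We leave two questions unanswered. Can step (i) be carried out in strongly polynomial time by ordinary network flow computations? And can the method of Claim 3, which deduces the integrality of one flow from the parity of perturbed optima, replace splitting-off in the more general theorems of [5]?

## REFERENCES

1. D. Bertsimas, C. Teo and R. Vohra, On dependent randomized rounding algorithms, *Operations Research Letters* **24** (1999) 105–114.

2. B.V. Cherkassky, A solution of a problem on multicommodity flows in a network, *Ekonomika i Matematicheskie Metody* **13** (1) (1977) 143–151, in Russian.

3. J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Annals of Discrete Math.* **1** (1977) 185–204.

4. L.R. Ford and D.R. Fulkerson, *Flows in Networks* (Princeton Univ. Press, Princeton, NJ, 1962).

5. H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014) 60–104.

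6. H. Hirai, L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem, arXiv:1411.4444.

7. H. Hirai, A dual descent algorithm for node-capacitated multiflow problems and its applications, arXiv:1508.07065.

8. A.J. Hoffman, A generalization of max flow-min cut, *Mathematical Programming* **6** (1974) 352–359.

9. A.V. Karzanov, Half-integral five-terminus flows, *Discrete Applied Math.* **18** (1987) 263–278.

10. A.V. Karzanov, A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations, *Combinatorica* **18** (1998) 549–568.

11. A.V. Karzanov and Y. Manoussakis, Minimum $(2,r)$-metrics, graph partitions and multiflows, Rapport de Recherche 958, LRI, Université Paris-XI, 1995. See also: Minimum $(2,r)$-metrics and integer multiflows, *European J. of Combinatorics* **17** (1996) 223–232.

12. S. Liu, Z. Li and B. Li, A transcript inequality and a contraction bound for undirected multiple-unicast networks, arXiv:2612.30597.

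13. L. Lovász, On some connectivity properties of Eulerian graphs, *Acta Math. Acad. Sci. Hungaricae* **28** (1976) 129–138.

14. M. Sakarovitch, Two commodity network flows and linear programming, *Mathematical Programming* **4** (1973) 1–20.

15. É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research* **34** (1986) 250–256.
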